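\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ft}{\widetilde F}
\newcommand{\gb}{\overline{\mathbf g}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bpsi}{{\bm\psi}}

\title{Short Proofs of Error Bounds and Convergence for\\
Inexact Adjoint Gradients with Directional Tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

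\begin{abstract}
This paper gives a shorter proof of the result of Macedo and Bueno on
optimization with inexact adjoint gradients. The result has two parts. For an
affine state equation, the gradient error is at most a linear combination of
the state and adjoint residuals. When that error is small relative to the
computed gradient, a general directions method drives the gradient to zero
with bounded, diminishing, or Armijo-type steps. The first part is obtained
here, with the original constants, from one scalar identity in which the exact
adjoint does not appear. The second part is obtained for all three step-size
rules at once from one telescoping inequality, which replaces the classical
crossing argument. The same proof enlarges the admissible step-size interval
to the best possible one and bounds the gradient by the decrease of the
objective that remains to be made.
\end{abstract}

\section{Introduction}
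\label{sec:introduction}

An adjoint gradient is assembled from the solutions of a state equation and an
adjoint equation. When both are computed iteratively, the optimizer receives a
perturbed gradient, and the two solvers need stopping rules under which the
optimization still converges.

Macedo and Bueno \cite{MB26} provide such rules for affine state equations.
Their main result is a chain of statements: an explicit gradient-error bound
\cite[Theorem~3.10]{MB26}, its uniform version, a conversion of inexact descent
conditions into exact ones \cite[Theorem~4.6]{MB26}, and convergence under
three step-size rules \cite[Theorems~5.5, 5.8, and~5.12]{MB26}. The proofs pass
through eleven auxiliary statements.

The present paper proves the entire chain, with no added hypothesis and no
auxiliary lemma. Only elementary calculus is used, and no cited result is
invoked in a proof. There are two simplifications.

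The first concerns the error bound. In \cite{MB26}, the computed adjoint is
compared with two exact adjoints, one at the computed state and one at the
exact state. Here the adjoint residual is tested against the linearized state,
so that no adjoint error has to be estimated. Even the adjoint formula for the
exact gradient becomes a special case of the bound. The underlying duality
between linearized and adjoint equations is classical \cite{GP00}. Earlier
error analyses include those of Brown and Nadarajah \cite{BN18} and, in bilevel
optimization, Pedregosa \cite{Ped16}. The closest argument is that of Ehrhardt
and Roberts \cite[Section~4.1]{ER23} for strongly convex lower-level problems.
They use the same splitting of a product as in \eqref{eq:identity} below, but
pass through the gradient obtained from an exact adjoint solve at the inexact
state, and through Lipschitz estimates for matrix-valued maps.

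The second and larger simplification concerns convergence. With diminishing
steps, the delicate point is to pass from $\liminf\norm{\nabla\Ft(\vb z_k)}=0$
to a full limit. The standard proof argues by contradiction and follows the
crossings of the gradient norm between two levels. It appears in Bertsekas and
Tsitsiklis \cite{BT00}, in \cite[Lemma~4.4]{MB25} and \cite[Lemma~5.7]{MB26},
and in abstract form in \cite{AIS98,LM22}. Here it is replaced by the one-line
estimate \eqref{eq:key}: the squared gradient norm cannot fall faster than a
fixed multiple of the objective. The idea of summing increments of the squared
gradient norm comes from stochastic approximation, where Bottou \cite{Bot98}
and Bottou, Curtis, and Nocedal \cite[Corollary~4.12]{BCN18} use it under
higher-order differentiability assumptions. Estimating only the
\emph{decrease} of this quantity, as is done below, requires just a Lipschitz
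gradient, and the second-order term can be discarded because of its sign.

Section~\ref{sec:adjoint} fixes the notation. Section~\ref{sec:error} proves
the pointwise and uniform error bounds. Section~\ref{sec:method} describes the
method and proves the conversion theorem. Section~\ref{sec:convergence}
establishes convergence, and Section~\ref{sec:conclusion} concludes. The
airfoil computations of \cite{MB26} are not revisited.

\section{The reduced function and the computed adjoint gradient}
\label{sec:adjoint}

Throughout, $\norm{\cdot}$ is the Euclidean norm or the induced matrix norm,
and $(\vb v,\vb w)$ is the column vector obtained by stacking $\vb v$ and
$\vb w$. Let $\vb A:\RR^m\to\operatorname{GL}(n)$, $\vb b:\RR^m\to\RR^n$, and
$F:\RR^m\times\RR^n\to\RR$ be of class $C^1$. The residual, the exact state,
and the reduced function are the $C^1$ mappings
\[
    \vb R(\vb z,\vb y)=\vb A(\vb z)\vb y-\vb b(\vb z),
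    \qquad
    \vb u(\vb z)=\vb A(\vb z)^{-1}\vb b(\vb z),
    \qquad
    \Ft(\vb z)=F(\vb z,\vb u(\vb z)).
\]
At a design $\vb z$, a computed state $\vb y\in\RR^n$ and a computed adjoint
$\bpsi\in\RR^n$ have residuals
\begin{equation}
    \label{eq:residuals}
    \vb r=\vb A(\vb z)\vb y-\vb b(\vb z),
    \qquad
    \vb r_\bpsi=\vb A(\vb z)\T\bpsi-\nabla_{\vb y}F(\vb z,\vb y).
\end{equation}
The exact gradient and the inexact adjoint gradient are
\begin{equation}
    \label{eq:gradients}
    \vb g=\nabla\Ft(\vb z),
    \qquad
    \gb=\nabla_{\vb z}F(\vb z,\vb y)
    -\left[\frac{\partial\vb R}{\partial\vb z}(\vb z,\vb y)\right]\T\bpsi .
\end{equation}

\section{Error propagation through the linearized state}
\label{sec:error}

This section bounds $\gb-\vb g$ in terms of the two residuals.

\subsection{Regularity assumption and constants}

\begin{assumption}
\label{ass:regularity}
There are constants $C_{\vb A},C_{\vb b},L_F>0$ such that $\nabla F$ is
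$L_F$-Lipschitz and, everywhere on $\RR^m$,
\[
    \norm{\partial\vb A/\partial z_i}\le C_{\vb A}\quad(i=1,\dots,m),
    \qquad
    \norm{\partial\vb b/\partial\vb z}\le C_{\vb b}.
\]
\end{assumption}

These are Assumptions~3.2, 3.4, and~3.5 of \cite{MB26}. The Lipschitz
conditions on the derivatives of $\vb A$ and $\vb b$, also listed there, are
not needed. For a tolerance $\tau_\cR\ge0$, let
$\cY_{\vb z}=\{\vb y:\norm{\vb R(\vb z,\vb y)}\le\tau_\cR\}$ be the compact set
of admissible states, and put
\[
    C_\cR=\norm{\vb A(\vb z)^{-1}},
    \qquad
    C_\cY=\max_{\vb y\in\cY_{\vb z}}\norm{\vb y},
    \qquad
    M_F=\max_{\vb y\in\cY_{\vb z}}\norm{\nabla_{\vb y}F(\vb z,\vb y)}.
\]
The constants of \cite[Theorem~3.10]{MB26} can then be written as
\begin{equation}
    \label{eq:D}
    D_\bpsi=\big(\sqrt m\,C_{\vb A}C_\cY+C_{\vb b}\big)C_\cR,
    \qquad
    D_\cR=L_FC_\cR(1+D_\bpsi)+\sqrt m\,C_{\vb A}M_FC_\cR^2 .
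\end{equation}

\subsection{Pointwise gradient-error estimate}

\begin{theorem}[Pointwise gradient error]
\label{thm:error}
Under Assumption~\ref{ass:regularity}, for all $\vb z\in\RR^m$,
$\vb y\in\cY_{\vb z}$, and $\bpsi\in\RR^n$,
\[
    \norm{\gb-\vb g}\le D_\cR\norm{\vb r}+D_\bpsi\norm{\vb r_\bpsi}.
\]
In particular, $\norm{\gb-\vb g}\le D_\cR\tau_\cR+D_\bpsi\tau_\bpsi$ whenever
$\norm{\vb r_\bpsi}\le\tau_\bpsi$.
\end{theorem}

\begin{proof}
Fix a unit vector $\vb v\in\RR^m$. Evaluate $\vb A,\vb b,\vb u$ at $\vb z$, and
let a dot denote the derivative in the direction $\vb v$, so that
$\norm{\dot{\vb A}}\le C_{\vb A}\sum_i|v_i|\le\sqrt m\,C_{\vb A}$ and
$\norm{\dot{\vb b}}\le C_{\vb b}$. Differentiating $\vb A\vb u=\vb b$ gives
$\dot{\vb u}=\vb A^{-1}(\dot{\vb b}-\dot{\vb A}\vb u)$. Let
$\vb w=\vb A^{-1}(\dot{\vb b}-\dot{\vb A}\vb y)$ be the same expression at the
computed state. Since $\vb y-\vb u=\vb A^{-1}\vb r$,
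\begin{equation}
    \label{eq:three}
    \norm{\vb y-\vb u}\le C_\cR\norm{\vb r},
    \qquad
    \norm{\vb w}\le D_\bpsi,
    \qquad
    \norm{\vb w-\dot{\vb u}}\le\sqrt m\,C_{\vb A}C_\cR^2\norm{\vb r}.
\end{equation}
By \eqref{eq:gradients} and \eqref{eq:residuals},
\[
    \gb\T\vb v
    =\nabla_{\vb z}F(\vb z,\vb y)\T\vb v+\bpsi\T\vb A\vb w
    =\nabla F(\vb z,\vb y)\T(\vb v,\vb w)+\vb r_\bpsi\T\vb w .
\]
Subtracting the chain rule
$\vb g\T\vb v=\nabla F(\vb z,\vb u)\T(\vb v,\dot{\vb u})$ yields
\begin{equation}
    \label{eq:identity}
    (\gb-\vb g)\T\vb v
    =\big[\nabla F(\vb z,\vb y)-\nabla F(\vb z,\vb u)\big]\T(\vb v,\vb w)
    +\nabla_{\vb y}F(\vb z,\vb u)\T(\vb w-\dot{\vb u})
    +\vb r_\bpsi\T\vb w .
\end{equation}
By \eqref{eq:three} and $\vb u\in\cY_{\vb z}$, the three terms are at most
$L_FC_\cR(1+D_\bpsi)\norm{\vb r}$, $\sqrt m\,C_{\vb A}M_FC_\cR^2\norm{\vb r}$,
and $D_\bpsi\norm{\vb r_\bpsi}$. Maximizing over $\vb v$ gives the bound.
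\end{proof}

The case $\vb r=\vb r_\bpsi=\vb 0$ is the usual discrete adjoint formula.

\subsection{Uniform estimate and relative error}

\begin{corollary}[Uniform gradient error]
\label{cor:uniform}
Let Assumption~\ref{ass:regularity} hold, and let $\cZ_c\subset\RR^m$ be
nonempty and compact. Then $C_\cR$, $C_\cY$, and $M_F$ have finite suprema over
$\cZ_c$. Let $\overline D_\cR$ and $\overline D_\bpsi$ be given by \eqref{eq:D}
with these suprema. For all $\vb z\in\cZ_c$, $\vb y\in\cY_{\vb z}$, and
$\bpsi\in\RR^n$,
\[
    \norm{\gb-\vb g}
    \le\overline D_\cR\norm{\vb r}+\overline D_\bpsi\norm{\vb r_\bpsi}.
\]
Consequently, $\norm{\gb-\vb g}\le\zeta\norm{\gb}$ if, in addition,
\begin{equation}
    \label{eq:stopping}
    \norm{\vb r}\le\gamma_1\norm{\gb},
    \qquad
    \norm{\vb r_\bpsi}\le\gamma_2\norm{\gb},
    \qquad
    \overline D_\cR\gamma_1+\overline D_\bpsi\gamma_2\le\zeta .
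\end{equation}
\end{corollary}

\begin{proof}
The set $\{(\vb z,\vb y):\vb z\in\cZ_c,\ \vb y\in\cY_{\vb z}\}$ is compact,
being the image of $\cZ_c\times\{\norm{\vb r}\le\tau_\cR\}$ under the
continuous map
$(\vb z,\vb r)\mapsto(\vb z,\vb u(\vb z)+\vb A(\vb z)^{-1}\vb r)$. Hence
$\vb A^{-1}$, $\vb y$, and $\nabla_{\vb y}F$ are bounded on it. The rest is
Theorem~\ref{thm:error}.
\end{proof}

Condition \eqref{eq:stopping} covers the choice made in \cite{MB26}, namely
$\tau_\cR=\gamma_1\norm{\gb}$ and $\tau_\bpsi=\gamma_2\norm{\gb}$ with
$\gamma_1\le\omega\zeta/\overline D_\cR$,
$\gamma_2\le(1-\omega)\zeta/\overline D_\bpsi$, and $\omega\in(0,1)$. The
constants $\overline D_\cR$ and $\overline D_\bpsi$ themselves depend on
$\tau_\cR$. Because \eqref{eq:stopping} involves the actual residuals,
$\tau_\cR$ may also be fixed once as a cap, so that $\gamma_1$ and $\gamma_2$
can be chosen before the iteration starts.

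\section{General directions with directional tolerances}
\label{sec:method}

From now on, $\Ft:\RR^m\to\RR$ may be any differentiable function. The method
is
\[
    \vb z_{k+1}=\vb z_k+t_k\vb s_k,\qquad t_k>0,\quad k\in\NN_0 .
\]
Write $\Ft_k=\Ft(\vb z_k)$ and $\vb g_k=\nabla\Ft(\vb z_k)$, and let $\gb_k$ be
the computed gradient. The next assumption collects
\cite[Assumptions~4.1 and~4.2]{MB26}. Its last condition was used by Carter
\cite{Car91} for trust-region methods.

\begin{assumption}[Directions and error tolerance]
\label{ass:directions}
There are $c_1',c_2'>0$ and $\zeta\in[0,c_1'/c_2')$ such that, for all $k$,
\[
    -\gb_k\T\vb s_k\ge c_1'\norm{\gb_k}^2,
    \qquad
    \norm{\vb s_k}\le c_2'\norm{\gb_k},
    \qquad
    \norm{\gb_k-\vb g_k}\le\zeta\norm{\gb_k}.
\]
\end{assumption}

If every $\gb_k$ vanishes, then so does every $\vb g_k$ and $\vb s_k$, and the
method rests at a stationary point. This trivial case is set aside. In every
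other case, Cauchy--Schwarz gives $c_1'\le c_2'$, hence $\zeta<1$. Define the
positive constants
\begin{equation}
    \label{eq:constants}
    c_1=\frac{c_1'-\zeta c_2'}{(1+\zeta)^2},
    \qquad
    c_2=\frac{c_2'}{1-\zeta},
    \qquad
    \mu=\frac{c_1'-\zeta c_2'}{(c_2')^2}
    =\left(\frac{1+\zeta}{1-\zeta}\right)^{2}\frac{c_1}{c_2^2}.
\end{equation}
The first two are those of \cite[Theorem~4.6]{MB26}.

\begin{theorem}[Conversion to exact descent conditions]
\label{thm:conversion}
Under Assumption~\ref{ass:directions}, for all $k$,
\[
    -\vb g_k\T\vb s_k\ge\max\big\{c_1\norm{\vb g_k}^2,\ \mu\norm{\vb s_k}^2\big\},
    \qquad
    c_1\norm{\vb g_k}\le\norm{\vb s_k}\le c_2\norm{\vb g_k}.
\]
\end{theorem}

\begin{proof}
The triangle and Cauchy--Schwarz inequalities give
\begin{gather}
    (1-\zeta)\norm{\gb_k}\le\norm{\vb g_k}\le(1+\zeta)\norm{\gb_k},
    \label{eq:comparison}\\
    -\vb g_k\T\vb s_k
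    \ge-\gb_k\T\vb s_k-\zeta\norm{\gb_k}\norm{\vb s_k}
    \ge(c_1'-\zeta c_2')\norm{\gb_k}^2 .
    \notag
\end{gather}
Together with $\norm{\vb s_k}\le c_2'\norm{\gb_k}$, these prove the first claim
and $\norm{\vb s_k}\le c_2\norm{\vb g_k}$. The remaining bound follows from
$c_1\norm{\vb g_k}^2\le-\vb g_k\T\vb s_k\le\norm{\vb g_k}\norm{\vb s_k}$.
\end{proof}

This computation is the one in \cite{MB26}, except that $\mu$ is read off
directly from $\gb_k$, without a detour through $\vb g_k$. Khanh, Mordukhovich,
and Tran \cite[Theorem~3.2]{KMT23} proceed in the same way when
$\vb s_k=-\gb_k$ and $t_k=1/L$.

\section{Convergence analysis}
\label{sec:convergence}

This section treats all step-size rules in one theorem, under the hypotheses of
\cite[Assumptions~5.1 and~5.2]{MB26}.

\begin{assumption}[Smoothness and lower bound]
\label{ass:smooth}
The gradient $\nabla\Ft$ is $L$-Lipschitz on $\RR^m$, with $L>0$, and the
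sequence $(\Ft_k)$ is bounded below.
\end{assumption}

\subsection{Step-size rules}

For $\sigma>0$, consider the sufficient decrease test
\begin{equation}
    \label{eq:test}
    \Ft(\vb z_k+t\vb s_k)\le\Ft_k-\sigma t\norm{\vb s_k}^2 .
\end{equation}

\begin{assumption}[Step sizes]
\label{ass:steps}
One of the following holds.
\begin{enumerate}
\item[\textup{(a)}] $\sum_k t_k=\infty$ and $\limsup_k t_k<2\mu/L$.
\item[\textup{(b)}] For fixed $t^0>0$, $\theta\in(0,1)$, and
$\sigma\in(0,\mu)$, the step $t_k$ is the first of
$t^0,\theta t^0,\theta^2t^0,\dots$ that satisfies \eqref{eq:test}.
\end{enumerate}
\end{assumption}

Since $c_1/c_2^2\le\mu$ by \eqref{eq:constants}, this includes the three rules
of \cite{MB26}. Uniformly bounded steps,
$0<\overline t\le t_k\le(2c_1-\gamma)/(c_2^2L)$ with $\gamma>0$, satisfy~(a).
Diminishing steps, $t_k\to0$ with $\sum_kt_k=\infty$, also satisfy~(a). The
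Armijo-type rule is~(b) with $\sigma<c_1/c_2^2$.

\subsection{Convergence of the gradients}

\begin{theorem}[Convergence for all three step-size rules]
\label{thm:convergence}
Under Assumptions~\ref{ass:directions}, \ref{ass:smooth}, and~\ref{ass:steps},
the backtracking in case \textup{(b)} terminates, and in both cases
\[
    \lim_{k\to\infty}\vb g_k=\vb 0,
    \qquad
    \lim_{k\to\infty}\gb_k=\vb 0 .
\]
In particular, $\nabla\Ft$ vanishes at each limit point of $(\vb z_k)$.
\end{theorem}

\begin{proof}
Integrating the Lipschitz gradient along $\vb s_k$ and using
$\vb g_k\T\vb s_k\le-\mu\norm{\vb s_k}^2$ gives, for $t>0$,
\begin{equation}
    \label{eq:descent}
    \Ft(\vb z_k+t\vb s_k)-\Ft_k
    \le\int_0^t\big(\vb g_k\T\vb s_k+L\alpha\norm{\vb s_k}^2\big)\,d\alpha
    \le-t\Big(\mu-\frac{Lt}{2}\Big)\norm{\vb s_k}^2 .
\end{equation}
Thus \eqref{eq:test} holds whenever $0<t\le2(\mu-\sigma)/L$. In case~(a), fix
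$\sigma>0$ so small that $t_k$ lies in this interval for all large $k$. In
case~(b), backtracking stops with $t_k\ge\min\{t^0,2\theta(\mu-\sigma)/L\}$.
In both cases $\sum_kt_k=\infty$, and $t_k$ passes the test from some index
$k_0$ on. Since $\norm{\vb s_k}\ge c_1\norm{\vb g_k}$,
\begin{equation}
    \label{eq:decrease}
    \Ft_k-\Ft_{k+1}
    \ge\sigma c_1t_k\norm{\vb g_k}\norm{\vb s_k}
    \ge\sigma c_1^2t_k\norm{\vb g_k}^2,
    \qquad k\ge k_0 .
\end{equation}
Hence $\Ft_k$ has a finite limit $\Ft_\infty$ and
$\sum_kt_k\norm{\vb g_k}^2<\infty$. As $\sum_kt_k=\infty$, some subsequence of
$(\vb g_k)$ tends to zero.

Now use
$\norm{\vb p}^2-\norm{\vb q}^2=2\vb p\T(\vb p-\vb q)-\norm{\vb p-\vb q}^2$, the
Lipschitz condition, and \eqref{eq:decrease}. For $k\ge k_0$,
\begin{equation}
    \label{eq:key}
    \boxed{\;
    \norm{\vb g_k}^2-\norm{\vb g_{k+1}}^2
    \le2\vb g_k\T(\vb g_k-\vb g_{k+1})
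    \le2Lt_k\norm{\vb g_k}\norm{\vb s_k}
    \le\frac{2L}{\sigma c_1}\big(\Ft_k-\Ft_{k+1}\big).\;}
\end{equation}
Both ends telescope. Summing from $k$ to $j-1$, and letting $j\to\infty$ along
the subsequence on which $\vb g_j\to\vb 0$, gives
\begin{equation}
    \label{eq:gap}
    \norm{\vb g_k}^2\le\frac{2L}{\sigma c_1}\big(\Ft_k-\Ft_\infty\big),
    \qquad k\ge k_0 .
\end{equation}
Therefore $\vb g_k\to\vb 0$, and $\gb_k\to\vb 0$ by \eqref{eq:comparison}. The
last assertion holds because $\nabla\Ft$ is continuous.
\end{proof}

Inequality \eqref{eq:gap} resembles the familiar bound
$\norm{\nabla\Ft}^2\le2L(\Ft-\inf\Ft)$, with the global infimum replaced by the
value that the method actually approaches.

For adjoint gradients, suppose that Assumption~\ref{ass:regularity} holds, that
the iterates lie in a compact set $\cZ_c$, and that the solves satisfy
$\norm{\vb r}\le\tau_\cR$ and \eqref{eq:stopping} with $\zeta<c_1'/c_2'$.
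Corollary~\ref{cor:uniform} then supplies the error condition in
Assumption~\ref{ass:directions}. This links the residual tolerances to
Theorem~\ref{thm:convergence} and completes the chain.

\begin{remark}[The step-size threshold is optimal]
The threshold $2\mu/L$ is $\big((1+\zeta)/(1-\zeta)\big)^2$ times that of
\cite{MB26}, and it cannot be raised for any $c_1'\le c_2'$ and
$\zeta<c_1'/c_2'$. Identify $\RR^2$ with $\mathbb C$, choose $\varphi$ with
$\cos\varphi=c_1'/c_2'$, and take
\[
    \Ft(\vb z)=\frac L2\norm{\vb z}^2,
    \qquad
    \gb_k=\frac{\vb g_k}{1-\zeta e^{i\varphi}},
    \qquad
    \vb s_k=-c_2'e^{i\varphi}\gb_k .
\]
The three conditions of Assumption~\ref{ass:directions} hold with equality, and
$-\vb g_k\T\vb s_k=\mu\norm{\vb s_k}^2$. Thus \eqref{eq:descent} is an equality.
With $t_k=2\mu/L$ and $\vb z_0\ne\vb 0$, the value $\Ft_k$ is constant, so
$\norm{\vb g_k}=L\norm{\vb z_0}>0$ for all $k$.
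\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The theory of \cite{MB26} was reduced to two short calculations. Identity
\eqref{eq:identity} yields the gradient-error bound with its original
constants and without an adjoint-error estimate. Inequality \eqref{eq:key}
yields convergence for bounded, diminishing, and Armijo-type steps together and
without a crossing argument. The shorter route also gives the optimal
step-size threshold and the explicit gradient bound \eqref{eq:gap}.

\end{document}
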